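# Know-Who with Two Public Names Is Not Finitely Axiomatizable

Claude

*Autonomous unpublished manuscript*

## Abstract

Epstein and Naumov gave a finite axiomatization of the modalities "knows who", "knows", and "for all agents" over arbitrary Grove-Halpern models. This paper fixes the number of names, $1\le k\le\omega$, and imposes any combination of three restrictions: names are public, rigid, or singular. The resulting logic is finitely axiomatizable except when names are required to be public and $2\le k<\omega$. In that case no finite number of variables suffices, even with additional inference rules that preserve validity in each frame. The paper also gives an explicit infinite axiomatization for $k$ public names that need not be rigid, and shows that the original axioms are complete for infinite conceptual covers.

## Introduction

Call signs, seat numbers, and network addresses come from finite lists and mean the same to everybody who uses them. The logic of know-who of Epstein and Naumov (2021) makes neither assumption. Its completeness proof uses infinitely many names, and a name may change its meaning with the speaker, change it with the state, and denote several agents at once. We determine which of these freedoms a finite axiomatization can do without.

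### The Line-Up

Imagine a robbery with a driver, a lookout, and a safecracker, in which nobody played two roles. The police put two people behind the glass, and the only available names are "Number One" and "Number Two". One witness says that she knows who the driver was. Another knows who the lookout was, and a third knows who the safecracker was. They cannot all be right. Yet no single witness claims too much. With two speaker-dependent names, such as "my dentist" and "my landlord", all three could be right.

Now suppose that there are many roles and that everybody has exactly one. For each pair of roles, some witness knows a person who played neither. This is impossible too: consider a pair that includes the roles of Number One and Number Two. However, the contradiction disappears once three of the roles cannot be told apart, because one person in the merged role satisfies every witness. An axiom with few variables cannot tell many roles apart.

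We turn this observation into a lower bound. For any fixed finite number $k\ge2$ of public names, there are valid formulae in $m$ variables that cannot be derived from axioms and rules with fewer than $m-\log_2k$ variables. The rules may be arbitrary, provided that they preserve validity in each frame. The bound holds even if each name denotes one fixed agent.

Each assumption on the name space matters. We give finite strongly complete systems for one public name, for infinitely many public names, and for any finite or countable number of names that need not be public. We also show that the original system is complete for $k$ public, not necessarily rigid, names on formulae with fewer than $k$ know-who subformulae, and that this threshold is exact.

### Outline

The next three sections fix the models, the language, and the notion of an axiomatization. After reviewing related work, we list the axioms and verify their soundness. Section Lower Bound proves the negative result. Section Completeness proves the positive results and ends with the classification.

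## Grove-Halpern Models

We use the models of Grove and Halpern (1991) in the form adopted by Epstein and Naumov (2021).

**Definition 1.** A *frame* consists of

1. a set $S$ of states, a set $A$ of agents, and a nonempty set $N$ of names;
2. for each agent $a$, a set $P(a)\subseteq S$ of states in which $a$ is *present* and an equivalence relation $\sim_a$ on $P(a)$;
3. for each agent $a$, state $s\in P(a)$, and name $n$, a nonempty set $I_a^s(n)$ of agents present in $s$, called the *referents* of $n$.

A *view* is a pair $(a,s)$ with $s\in P(a)$. A *model* is a frame with a valuation $\pi$ that assigns a set of views to each propositional variable.

**Definition 2.** A frame is

1. *public* if $I_a^s(n)=I_b^s(n)$ whenever $a$ and $b$ are present in $s$;
2. *rigid* if $I_a^s(n)=I_a^t(n)$ whenever $a$ is present in $s$ and $t$;
3. *singular* if every set $I_a^s(n)$ has one element.

For a set $R$ of these restrictions and $k\in\{1,2,\dots,\omega\}$, let $\mathcal C(R,k)$ be the class of frames that have exactly $k$ names and satisfy all restrictions in $R$.

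Public names appear in (Grove and Halpern 1993) and singular names in (Grove 1995). Following Aloni (2005), we call a public singular frame a *conceptual cover* if each agent present in a state has exactly one name there.

## Syntax

Formulae are built from countably many propositional variables:
$$\varphi:=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf W\varphi\mid\mathsf K\varphi\mid\mathsf A\varphi .$$
The other Boolean connectives are abbreviations, and $\mathsf E\varphi$ stands for $\neg\mathsf A\neg\varphi$.

Given a list of formulae $\psi_1,\dots,\psi_m$, we call the elements of $U=\{0,1\}^m$ *roles*. For $u\in U$ and $Y\subseteq U$, put
$$\alpha_u=\bigwedge_{u(i)=1}\psi_i\wedge\bigwedge_{u(i)=0}\neg\psi_i,\qquad \alpha_Y=\bigvee_{u\in Y}\alpha_u .$$

**Definition 3.** A *rule* $\gamma_1,\dots,\gamma_t/\delta$ consists of $t\ge0$ premises and a conclusion. Its *width* is the number of distinct variables in it. A *calculus* is a set of rules. Its *derivable* formulae form the least set closed under all substitution instances of its rules.

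Axiom schemes are the rules with $t=0$.

## Semantics

**Definition 4.** Satisfaction at a view has the usual Boolean clauses, and

1. $(a,s)\Vdash p$ if $(a,s)\in\pi(p)$;
2. $(a,s)\Vdash\mathsf A\varphi$ if $(b,s)\Vdash\varphi$ for all $b$ present in $s$;
3. $(a,s)\Vdash\mathsf K\varphi$ if $(a,t)\Vdash\varphi$ for all $t\sim_as$;
4. $(a,s)\Vdash\mathsf W\varphi$ if there is a name $n$ such that $(b,t)\Vdash\varphi$ for all $t\sim_as$ and all $b\in I_a^t(n)$.

In item 4 we say that $n$ *supports* $\mathsf W\varphi$. Given a list of formulae, each view satisfies $\alpha_u$ for exactly one $u$, which we call the role of the view.

A formula is *valid* in a frame if it holds at all views under all valuations. A rule is *sound* in a frame if each of its instances with valid premises has a valid conclusion. A calculus *axiomatizes* a class of frames if its rules are sound in each frame of the class and it derives every formula valid in the class.

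## Related Literature

The closest result is the completeness theorem of Epstein and Naumov (2021) for the class of all frames. Epstein, Naumov, and Tao (2023) separate de re from de dicto know-who and axiomatize the latter. Naumov and Ovchinnikova (2023) study definability for modalities with explicit nonrigid names, and find that it depends on whether names are agent-specific. Bílková, Christoff, and Roy (2021) develop the model theory of the Grove-Halpern logic with explicit names. Ding and Yang (2026) give a general theory of bundled modalities and axiomatize "someone knows" over S5 for a fixed finite group. We know of no earlier non-finite axiomatizability result for know-who.

Several of our tools are known. Using finite structures whose defects are invisible to formulae with few variables is the method of Maksimova, Skvortsov, and Shehtman (1979); see Kurucz (2008) and Kikot (2015) for related modal results. The substitution that handles additional rules is the projective unifier known from S5 (Dzik 2003). Our Pigeonhole axiom is the weak aggregation principle of Schotch and Jennings (1980). The completeness proofs combine a tree construction, as in (Epstein and Naumov 2021), with the quasimodel technique (Gabbay et al. 2003).

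## Axioms

The system $L_0$ of Epstein and Naumov contains the propositional tautologies and the following axioms, where $\Box$ ranges over $\mathsf A$ and $\mathsf K$:

1. Truth: $\Box\varphi\to\varphi$,
2. Distributivity: $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$,
3. Negative Introspection: $\neg\Box\varphi\to\Box\neg\Box\varphi$,
4. Know-Nobody: $\mathsf A\neg\varphi\to\neg\mathsf W\varphi$,
5. Know-All: $\mathsf{KA}(\varphi\to\psi)\to(\mathsf W\varphi\to\mathsf W\psi)$,
6. Introspection of Know-Who: $\mathsf W\varphi\to\mathsf{KW}\varphi$.

Its rules are Modus Ponens and Necessitation for each of the three modalities. These axioms and rules are sound in every frame. The tautologies can be replaced by three standard schemes, so $L_0$ is a finite calculus.

We use four further axioms:

7. $k$-Pigeonhole: $\bigwedge_{i=0}^k\mathsf W\varphi_i\to\bigvee_{i<j}\mathsf W(\varphi_i\wedge\varphi_j)$,
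8. Shared Name: $\mathsf W(\mathsf{EW}\varphi\to\varphi)$,
9. Rigid Name: $\mathsf{WK}(\mathsf{EW}\varphi\to\varphi)$,
10. Own Name: $\mathsf W\psi\to\mathsf W(\psi\wedge(\mathsf K\varphi\to\mathsf W\varphi))$.

The Shared Name axiom says that a bearer of the only name has every property for which anybody knows a bearer. The Rigid Name axiom adds that she knows this. The Own Name axiom says that a named agent can identify herself. Table 1 assigns these axioms to classes of frames.

| Row | Restrictions $R$ | $k=1$ | $2\le k<\omega$ | $k=\omega$ |
|---|---|---|---|---|
| 1 | any set without "public" | 1-Pigeonhole | $k$-Pigeonhole | none |
| 2 | public; or public and singular | 1-Pigeonhole, Shared Name | $\infty$ | none |
| 3 | public and rigid | 1-Pigeonhole, Rigid Name | $\infty$ | none |
| 4 | public, rigid, and singular | 1-Pigeonhole, Rigid Name, Own Name | $\infty$ | Own Name |

*Table 1: Axioms to add to $L_0$ for $\mathcal C(R,k)$. The symbol $\infty$ marks classes with no axiomatization of bounded width.*

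For row 2 we also give an infinite system. Let $N=\{1,\dots,k\}$ and fix a list $\psi_1,\dots,\psi_m$ with $m\ge1$. A *line-up* is a tuple $\mathbf u=(u_1,\dots,u_k)$ of roles. A *profile* is a tuple $X=(X_1,\dots,X_k)$ of nonempty sets of roles. Write $\mathbf u\in X$ if $u_n\in X_n$ for all $n$. Let ${\uparrow}X$ be the family of subsets of $U$ that include some $X_n$. Define
$$\begin{aligned}
\mathit{know}(X)&=\bigwedge_{Y\in{\uparrow}X}\mathsf W\alpha_Y\wedge\bigwedge_{Y\subseteq U,\;Y\notin{\uparrow}X}\neg\mathsf W\alpha_Y,\\
\mathit{fit}(\mathbf u)&=\bigwedge_{n}\mathsf E\alpha_{u_n}\wedge\mathsf A\bigvee_{X\ni\mathbf u}\mathit{know}(X),\\
\mathit{real}(X)&=\mathit{know}(X)\wedge\mathsf K\bigvee_{\mathbf u\in X}\mathit{fit}(\mathbf u)\wedge\bigwedge_{n}\bigwedge_{v\in X_n}\neg\mathsf K\neg\bigvee_{\mathbf u\in X,\;u_n=v}\mathit{fit}(\mathbf u).
\end{aligned}$$
Informally, $X_n$ lists the roles that an agent considers possible for name $n$, and $\mathit{fit}(\mathbf u)$ says that line-up $\mathbf u$ agrees with everybody's knowledge. The last axiom consists of one scheme for each $m$:

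11. $k$-Line-Up: $\bigvee_X\mathit{real}(X)$.

## Soundness

**Lemma 1.** *Each axiom in Table 1 is valid in the classes for which it is listed.*

*Proof.* With $k$ names, two of any $k+1$ true formulae $\mathsf W\varphi_i$ are supported by the same name. This gives $k$-Pigeonhole.

Now let the frame be public, and let $b$ be a referent of name $n$ in state $t$. If $n$ is the only name and $(b,t)\Vdash\mathsf{EW}\varphi$, then $n$ supports $\mathsf W\varphi$ for some agent in $t$. Hence $(b,t)\Vdash\varphi$. Thus every referent satisfies $\mathsf{EW}\varphi\to\varphi$, which gives Shared Name.

If the frame is also rigid, then $b\in I_b^t(n)=I_b^{t'}(n)$ for every $t'\in P(b)$. With one name, the previous argument therefore applies at each view $(b,t')$. This gives Rigid Name.

If the frame is public, rigid, and singular, with any number of names, then $I_b^{t'}(n)=\{b\}$ for every $t'\in P(b)$. Hence $(b,t)\Vdash\mathsf K\varphi\to\mathsf W\varphi$. So a name that supports the antecedent of Own Name supports its consequent. ⊠

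**Lemma 2.** *The $k$-Line-Up axiom is valid in public frames with $k$ names.*

*Proof.* For a view $(a,s)$, let $X^{a,s}_n$ be the set of roles of the views $(b,t)$ with $t\sim_as$ and $b\in I_a^t(n)$. By item 4 of Definition 4, $(a,s)\Vdash\mathit{know}(X^{a,s})$.

Take $t\sim_as$, choose one referent of each name in $t$, and let $\mathbf u$ list their roles. Then $\mathbf u\in X^{a,s}$. Because the frame is public, also $\mathbf u\in X^{c,t}$ for every agent $c$ present in $t$. Thus $(a,t)\Vdash\mathit{fit}(\mathbf u)$. Each $v\in X_n^{a,s}$ equals $u_n$ for some choice of $t$ and of the referents. Therefore $(a,s)\Vdash\mathit{real}(X^{a,s})$. ⊠

## Lower Bound

Fix integers $2\le k\le\ell$ and $m$ with $2^m>\ell$. In this section roles refer to a list of distinct variables $p_1,\dots,p_m$. Let $\mathcal Z$ be the family of $\ell$-element subsets of $U$. We call its members *witnesses*. Put
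$$\theta_{\ell,m}=\neg\bigwedge_{Z\in\mathcal Z}\mathsf{EW}\neg\alpha_Z .$$

**Lemma 3.** *Formula $\theta_{\ell,m}$ is valid in public frames with at most $\ell$ names.*

*Proof.* Given a view $(a,s)$, choose one referent of each name in $s$. Some $Z\in\mathcal Z$ contains the roles of all chosen agents. Since the frame is public, no name supports $\mathsf W\neg\alpha_Z$ for any agent in $s$. ⊠

The impossible situation can still be described by an ordinary Kripke structure, in which all three modalities are read as boxes.

**Definition 5.** The structure $M$ has the set of points $U\cup\mathcal Z$. Every point is an $\mathsf A$-successor of every point. The $\mathsf K$-successors and the $\mathsf W$-successors of a role are all the roles. The only $\mathsf K$-successor of a witness $Z$ is $Z$, and its $\mathsf W$-successors are the roles in $U\setminus Z$.

Let $V_0(p_i)=\{u\in U\mid u(i)=1\}$. Under $V_0$, each witness $Z$ satisfies $\mathsf W\neg\alpha_Z$. Hence $\theta_{\ell,m}$ is false throughout $M$.

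We next imitate $M$ by genuine frames. In every state some named agent will have a distinguished role $c$, which accounts for what the witnesses know. A second name, free to range over the other roles, accounts for what they do not know.

**Definition 6.** For $c\in U$, the frame $F_c$ is defined as follows.

1. The agents are the *suspects* $B=\{1,\dots,k+2^m\}$ and the witnesses. All agents are present in all states.
2. The names are $N=\{1,\dots,k\}$. Name $n$ always refers to suspect $n$ alone.
3. The states are the pairs $(f,h)$, where $f:B\to U$ is a surjection with $c\in f(N)$, and $h\in N$.
4. Suspects cannot distinguish any two states.
5. For a witness $Z$, let $Y_Z=(U\setminus Z)\cup\{c\}$ and
$$o_Z(f,h)=\begin{cases}h,&\text{if }f(N)\subseteq Y_Z,\\ \min\{n\in N\mid f(n)=c\},&\text{otherwise.}\end{cases}$$
Then $s\sim_Zt$ when $o_Z(s)=o_Z(t)$.

Frame $F_c$ is finite, public, rigid, and singular.

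**Lemma 4.** *For all $b\in B$, $u\in U$, and $h\in N$, there is a state $(f,h)$ with $f(b)=u$ and $f(N)\subseteq\{u,c\}$.*

*Proof.* Map $b$ to $u$ and all of $N\setminus\{b\}$ to $c$. The latter set is nonempty because $k\ge2$. The set $B\setminus N$ has $|U|$ elements, at most one of which already has a value. So it can be mapped bijectively onto $U$. ⊠

**Lemma 5.** *Let $Q$ be a set of variables with $\ell\cdot2^{|Q|}<2^m$. For each valuation $V$ on $M$, there are a role $c$ and a valuation $\pi$ on $F_c$ with the following property. A formula over $Q$ holds throughout $M$ under $V$ if and only if it holds throughout $F_c$ under $\pi$.*

*Proof.* By the pigeonhole principle, there is a set $G$ of more than $\ell$ roles that agree under $V$ on all variables in $Q$. All roles have the same successors in $M$. Hence the members of $G$ agree on all formulae over $Q$. Choose $c\in G$.

Map the views of $F_c$ to the points of $M$ by
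$$e(b,(f,h))=f(b)\ \text{ for } b\in B,\qquad e(Z,s)=Z\ \text{ for } Z\in\mathcal Z,$$
and put $\pi(q)=e^{-1}(V(q))$. The map $e$ is onto. So it suffices to prove that a formula over $Q$ holds at a view if and only if it holds at the image of that view. We use induction on the formula. Variables and Boolean connectives are immediate.

*Case $\mathsf A\varphi$.* The views of any one state $(f,h)$ are mapped onto all of $M$, because $f$ is surjective.

*Case $\mathsf K\varphi$.* By Lemma 4, the views of a suspect are mapped onto $U$, and she distinguishes none of the states. All views of a witness $Z$ are mapped to $Z$.

*Case $\mathsf W\varphi$ at a suspect.* For every name $n$, the views of suspect $n$ are mapped onto $U$. So $\mathsf W\varphi$ holds if and only if $\varphi$ holds at all points of $U$.

*Case $\mathsf W\varphi$ at a view $(Z,s)$.* Let $h=o_Z(s)$. By the definition of $o_Z$, every state $(f,h')\sim_Zs$ has $f(h)\in Y_Z$. Thus, if $\varphi$ holds at all points of $Y_Z$, then name $h$ supports $\mathsf W\varphi$.

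Conversely, suppose that name $n$ supports $\mathsf W\varphi$, and let $u\in Y_Z$. Lemma 4 gives a state $(f,h)$ with $f(n)=u$ and $f(N)\subseteq Y_Z$. Then $o_Z(f,h)=h$, so $(f,h)\sim_Zs$. Hence $\varphi$ holds at $u$.

Therefore $(Z,s)\Vdash\mathsf W\varphi$ if and only if $\varphi$ holds on $(U\setminus Z)\cup\{c\}$. Since $|G|>|Z|$, role $c$ agrees on $\varphi$ with a member of $U\setminus Z$. So the condition is equivalent to $\varphi$ holding on $U\setminus Z$, as required. ⊠

**Theorem 1.** *Let $2\le k\le\ell<2^m$. Suppose that every rule of a calculus has width less than $m-\log_2\ell$ and is sound in all finite public, rigid, singular frames with $k$ names. Then the calculus does not derive $\theta_{\ell,m}$, although this formula is valid in all public frames with at most $\ell$ names.*

*Proof.* Validity is Lemma 3. For the rest, it suffices to show by induction on derivations that every derivable formula holds throughout $M$ under $V_0$.

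Consider an application of a rule $\gamma_1,\dots,\gamma_t/\delta$ under a substitution $\varepsilon$. Let $Q$ be the set of variables of the rule, and let $V(q)$ be the truth set of $\varepsilon(q)$ under $V_0$. By the induction hypothesis, each $\gamma_i$ holds throughout $M$ under $V$. We must show the same for $\delta$.

Take $c$ and $\pi$ from Lemma 5. Each $\gamma_i$ holds throughout $F_c$ under $\pi$, and it suffices to show that $\delta$ does too. If $t=0$, this follows from soundness. Otherwise, put
$$\gamma=\bigwedge_i\gamma_i,\qquad\beta=\mathsf{AKA}\gamma,\qquad\varepsilon'(q)=(\beta\wedge q)\vee(\neg\beta\wedge\varepsilon(q)).$$
Formula $\varepsilon(\gamma)$ is valid in $F_c$, because its conjuncts are derivable and all rules are sound in $F_c$.

Consider any valuation on $F_c$. If $\gamma$ holds at all views, then so does $\beta$. In this case $\varepsilon'(\chi)$ has the same truth set as $\chi$, for every $\chi$ over $Q$. If $\gamma$ fails at some view, then $\beta$ fails at all views, because suspects are present everywhere and distinguish no states. In this case $\varepsilon'(\chi)$ has the same truth set as $\varepsilon(\chi)$. In both cases $\varepsilon'(\gamma)$ holds at all views.

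Thus every $\varepsilon'(\gamma_i)$ is valid in $F_c$. By soundness, so is $\varepsilon'(\delta)$. Valuation $\pi$ falls under the first case, so $\delta$ holds throughout $F_c$ under $\pi$. ⊠

The bound is optimal for $\theta_{\ell,m}$ up to the term $\log_2\ell$, since this formula can itself be taken as an axiom of width $m$.

## Completeness

All proofs in this section follow one plan. We describe a single state by a *scene* and a single indistinguishability class by a *cell*. A tree construction assembles scenes and cells into a model. Only the choice of scenes depends on the class of frames.

Let $\vdash$ denote provability in $L_0$ extended by the axioms under consideration. A set of formulae is consistent if no finite conjunction of its members is refutable. Letters $x,y,z$ range over maximal consistent sets. Write $x\equiv_\Box y$ if $x$ and $y$ contain the same formulae of the form $\Box\varphi$. Fix a finite set $\Sigma$ closed under subformulae, and let $T=\{\varphi\mid\mathsf W\varphi\in\Sigma\}$.

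**Lemma 6.**

1. *$\Box\varphi\in x$ if and only if $\varphi\in y$ for all $y\equiv_\Box x$.*
2. *If $x\equiv_{\mathsf K}y$, then $x$ and $y$ contain the same formulae $\mathsf W\varphi$.*
3. *If $\mathsf W\varphi\in x$ or $\mathsf{EW}\varphi\in x$, then $\varphi\in z$ for some $z\equiv_{\mathsf A}x$.*
4. *If $\mathsf W\varphi\in x$ and $\mathsf W\psi\notin x$, then there are $y,z$ with $x\equiv_{\mathsf K}y\equiv_{\mathsf A}z$, $\varphi\in z$, and $\psi\notin z$.*
5. *If $\vdash\varphi\to\psi$, then $\vdash\mathsf W\varphi\to\mathsf W\psi$.*

*Proof.* Item 1 is the standard property of S5 modalities. Item 2 follows from Introspection of Know-Who and Truth. For item 3, some $x'\equiv_{\mathsf A}x$ contains $\mathsf W\varphi$. Know-Nobody gives $\mathsf A\neg\varphi\notin x'$, and item 1 applies. For item 4, Know-All gives $\mathsf{KA}(\varphi\to\psi)\notin x$, and item 1 applies twice. Item 5 follows from Necessitation and Know-All. ⊠

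### Scenes and Cells

Fix a countably infinite set $A$ of agents and a set $N$ of names.

**Definition 7.** A *scene* $\sigma$ has a nonempty domain $D_\sigma\subseteq A$. To each $a\in D_\sigma$ it assigns a maximal consistent set $\sigma(a)$ and, for each name $n$, a nonempty set of referents $\sigma(a,n)\subseteq D_\sigma$. We require that

1. all sets $\sigma(a)$ are $\equiv_{\mathsf A}$-equivalent;
2. if $\mathsf E\varphi\in\sigma(a)$, then $\varphi\in\sigma(b)$ for some $b\in D_\sigma$.

The language is countable. By Lemma 6(1), condition 2 can therefore be met by placing suitable sets on any infinite collection of unused agents. We call this step *padding*.

**Definition 8.** A *cell* for a scene $\sigma$ and an agent $a\in D_\sigma$ is a set $C\ni\sigma$ of scenes whose domains contain $a$, such that

1. $\{\rho(a)\mid\rho\in C\}$ is the $\equiv_{\mathsf K}$-class of $\sigma(a)$;
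2. for $\varphi\in T$, we have $\mathsf W\varphi\in\sigma(a)$ if and only if there is a name $n$ such that $\varphi\in\rho(b)$ for all $\rho\in C$ and $b\in\rho(a,n)$.

A set $\mathcal S$ of scenes is *sufficient* if every maximal consistent set occurs in one of its scenes, and every $\sigma\in\mathcal S$ and $a\in D_\sigma$ have a cell $C(\sigma,a)\subseteq\mathcal S$.

**Lemma 7.** *If $\mathcal S$ is sufficient, then there are a model and a map $w\mapsto\sigma_w$ from its states onto $\mathcal S$ with the following properties. The agents present in $w$ are those in $D_{\sigma_w}$, we have $I_a^w(n)=\sigma_w(a,n)$, and for $\varphi\in\Sigma$,*
$$(a,w)\Vdash\varphi\iff\varphi\in\sigma_w(a).$$

*Proof.* The states are the sequences $w=\sigma_0a_1\sigma_1\dots a_t\sigma_t$ with $t\ge0$ and $\sigma_0\in\mathcal S$, in which $a_i\in D_{\sigma_{i-1}}$, $\sigma_i\in C(\sigma_{i-1},a_i)$, and consecutive agents differ. Put $\sigma_w=\sigma_t$. Define presence and referents as in the statement, and let $(a,w)\in\pi(p)$ when $p\in\sigma_w(a)$.

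For $a$ present in $w$, obtain $r_a(w)$ by deleting the last two entries of $w$ if $t\ge1$ and $a_t=a$. Otherwise let $r_a(w)=w$. Put $w\sim_aw'$ when $r_a(w)=r_a(w')$. With $r=r_a(w)$, the class of $w$ consists of $r$ and the sequences $r\,a\,\rho$ for $\rho\in C(\sigma_r,a)$. So the scenes of this class are exactly those in $C(\sigma_r,a)$. In particular, $\sigma_w(a)\equiv_{\mathsf K}\sigma_r(a)$.

The equivalence now follows by induction on $\varphi$. The case of $\mathsf A$ uses Definition 7 and Lemma 6(1). The case of $\mathsf K$ uses Definition 8(1) and Lemma 6(1). The case of $\mathsf W$ uses Definition 8(2) and Lemma 6(2). ⊠

Most of our cells are obtained by attaching a formula to each name. A *labeling* for $x$ is a map $\lambda$ from names to formulae with two properties. First, $\mathsf W\lambda(n)\in x$ for every $n$. Second, if $\varphi\in T$ and $\mathsf W\varphi\in x$, then $\vdash\lambda(n)\to\varphi$ for some $n$.

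**Lemma 8.** *Let $\mathcal S$ be a set of scenes, let $\sigma\in\mathcal S$, and let $\lambda$ be a labeling for $x=\sigma(a)$. Let $C_\lambda$ consist of the scenes $\rho\in\mathcal S$ such that $a\in D_\rho$, $\rho(a)\equiv_{\mathsf K}x$, and $\lambda(n)\in\rho(b)$ for all names $n$ and all $b\in\rho(a,n)$. Suppose that $\sigma\in C_\lambda$, that every $y\equiv_{\mathsf K}x$ equals $\rho(a)$ for some $\rho\in C_\lambda$, and that each name $n$ satisfies one of these conditions:*

*(i) whenever $x\equiv_{\mathsf K}y\equiv_{\mathsf A}z$ and $\lambda(n)\in z$, there are $\rho\in C_\lambda$ and $b\in\rho(a,n)$ with $\rho(b)=z$;*

*(ii) $a\in\rho(a,n)$ for all $\rho\in C_\lambda$, and $(\mathsf K\psi\to\mathsf W\psi)\in x$ for all $\psi\in T$.*

*Then $C_\lambda$ is a cell for $\sigma$ and $a$.*

*Proof.* Only Definition 8(2) needs checking. Let $\psi\in T$. If $\mathsf W\psi\in x$, use a name $n$ with $\vdash\lambda(n)\to\psi$. If $\mathsf W\psi\notin x$, we need, for each name $n$, a scene in $C_\lambda$ in which some referent of $n$ omits $\psi$. Under (i), apply Lemma 6(4) to $\mathsf W\lambda(n)$ and $\mathsf W\psi$. Under (ii), we have $\mathsf K\psi\notin x$. So some $y\equiv_{\mathsf K}x$ omits $\psi$, and $y=\rho(a)$ for some $\rho\in C_\lambda$. ⊠

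### Names That Need Not Be Public

**Lemma 9.** *For each $k$, the system in row 1 of Table 1 has a sufficient set of scenes for which Lemma 7 yields a rigid singular frame with $k$ names.*

*Proof.* We first find a labeling for each $x$. List the formulae $\varphi\in T$ with $\mathsf W\varphi\in x$. While the list has more than $k$ entries, $k$-Pigeonhole lets us replace two of them by their conjunction. Give the remaining entries to distinct names, and give $\top$ to all other names. By Lemma 6(2), we can choose these labelings $\lambda_x$ to depend only on the $\equiv_{\mathsf K}$-class of $x$.

Let $A$ be a disjoint union of infinitely many trees, countably many in all, in which each node $a$ has one child $an$ for each name $n$. Let $\mathcal S$ consist of the scenes such that
$$\sigma(a,n)=\{an\}\quad\text{and}\quad\lambda_{\sigma(a)}(n)\in\sigma(an)$$
for all $a\in D_\sigma$ and all $n$. The resulting frame is rigid and singular.

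Given $a$ and $y$, we build $\rho\in\mathcal S$ with $\rho(a)=y$. Its domain consists of $a$, the descendants of $a$, and all trees that do not contain $a$. Place $y$ on $a$, and use the roots of the other trees for padding. Then proceed down the trees. By Lemma 6(3), we can choose $\rho(bn)\equiv_{\mathsf A}\rho(b)$ containing $\lambda_{\rho(b)}(n)$.

In this construction $\rho(an)$ can be any $z\equiv_{\mathsf A}y$ that contains $\lambda_y(n)$. So every maximal consistent set occurs in $\mathcal S$, and Lemma 8 applies to each $\sigma$ and $a$, with labeling $\lambda_{\sigma(a)}$ and condition (i). ⊠

### One or Infinitely Many Public Names

From now on, $A=\{0,1,2,\dots\}$, and $N$ is $\{1,\dots,k\}$ or $\{1,2,\dots\}$. All scenes have domain $A$ and are *public*: $\sigma(a,n)=\nu(n)$ for a map $\nu$, called the *naming* of the scene.

**Lemma 10.** *For $k\in\{1,\omega\}$, each system in rows 2–4 of Table 1 has a sufficient set of scenes for which Lemma 7 yields a frame with $k$ names satisfying all restrictions of that row. In row 2 with $k=\omega$, the frame is a conceptual cover.*

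*Proof.* Put
$$\eta_0=\bigwedge_{\varphi\in T}(\mathsf{EW}\varphi\to\varphi),\qquad\eta_1=\bigwedge_{\varphi\in T}(\mathsf K\varphi\to\mathsf W\varphi).$$
The allowed namings and a formula $\eta$ are specified as follows.

| Row | Allowed namings | $\eta$ if $k=1$ | $\eta$ if $k=\omega$ |
|---|---|---|---|
| 2 | each $\nu(n)$ is a singleton; if $k=\omega$, each agent has exactly one name | $\eta_0$ | $\top$ |
| 3 | $\nu(n)=\{3n,3n+1\}$ | $\mathsf K\eta_0$ | $\top$ |
| 4 | $\nu(n)=\{3n\}$ | $\mathsf K\eta_0\wedge\eta_1$ | $\eta_1$ |

In every case, for all $\varphi$,
$$\vdash\mathsf W\varphi\to\mathsf W(\varphi\wedge\eta).\tag{1}$$
Indeed, 1-Pigeonhole together with Shared Name or Rigid Name adds $\eta_0$ or $\mathsf K\eta_0$, one conjunct at a time. Own Name adds the conjuncts of $\eta_1$. Lemma 6(5) rearranges the result. In particular, $\vdash\mathsf W\eta$.

Let $\mathcal S$ consist of the scenes with an allowed naming in which the set of every named agent contains $\eta$. If $k=\omega$, we require in addition that, whenever $\varphi\in T$ and the sets of the scene contain $\mathsf{EW}\varphi$, infinitely many names have $\varphi$ in the sets of all their referents.

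*Claim.* Fix an allowed naming and a set $y$. Place sets $\equiv_{\mathsf A}$-equivalent to $y$ on finitely many agents, so that the named ones receive sets containing $\eta$. Then this placement extends to a scene in $\mathcal S$.

*Proof of Claim.* If $k=\omega$, choose $|T|+1$ disjoint infinite collections of names whose referents are unused. For each $\varphi\in T$ with $\mathsf{EW}\varphi\in y$, statement (1) and Lemma 6(3) give $z\equiv_{\mathsf A}y$ containing $\varphi\wedge\eta$. Place it on all referents of one collection, using a different collection for each $\varphi$.

For either value of $k$, do the padding on unused nameless agents. There are infinitely many of them, except in row 2 with $k=\omega$. There $\eta=\top$, and we use the referents of a spare collection. Give each remaining agent a set $z\equiv_{\mathsf A}y$ containing $\eta$. ⊠

By the Claim, every maximal consistent set occurs in $\mathcal S$. Now fix $\sigma\in\mathcal S$ and an agent $a$. Let $x=\sigma(a)$ and $T_x=\{\varphi\in T\mid\mathsf W\varphi\in x\}$.

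If $k=1$, put $\lambda(1)=\eta\wedge\bigwedge T_x$. This is a labeling by 1-Pigeonhole. Since $\eta$ implies $\eta_0$, a maximal consistent set contains $\lambda(1)$ whenever it contains $\eta$ and all formulae $\mathsf{EW}\varphi$ with $\varphi\in T_x$. Hence $\sigma\in C_\lambda$.

If $k=\omega$, choose distinct names $n_\varphi$ for $\varphi\in T_x$ such that, in $\sigma$, all referents of $n_\varphi$ have $\varphi$ in their sets and differ from $a$. Put $\lambda(n_\varphi)=\varphi\wedge\eta$, and label all other names with $\eta$. This is a labeling by (1), and again $\sigma\in C_\lambda$.

To apply Lemma 8, take $y\equiv_{\mathsf K}x$ and a name $n$. Let $N_0$ consist of $n$ and, if $k=\omega$, all names $n_\varphi$. In row 2, choose an allowed naming in which $a$ has no name from $N_0$. In rows 3 and 4, use the only allowed naming. Place $y$ on $a$. For each $n'\in N_0$, place on the referents of $n'$ other than $a$ a set $z\equiv_{\mathsf A}y$ containing $\lambda(n')$. Such a set exists by Lemma 6(2,3).

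We check that if $a$ has a name $n'$, then $\lambda(n')\in y$. In row 2 this can happen only if $k=\omega$ and $\lambda(n')=\top$. In rows 3 and 4, agent $a$ has the same name in $\sigma$, so $\eta\in x$. There $\eta$ is a Boolean combination of $\mathsf K$- and $\mathsf W$-formulae, so $\eta\in y$. If $k=\omega$, then $\lambda(n')=\eta$ by the choice of the names $n_\varphi$. If $k=1$, then $y$ contains $\mathsf W\varphi$, and hence $\mathsf{EW}\varphi$, for all $\varphi\in T_x$. Thus $\lambda(1)\in y$.

The Claim now gives $\rho\in\mathcal S$ with $\rho(a)=y$. It belongs to $C_\lambda$ because all names outside $N_0$ have label $\eta$. If $n$ has a referent other than $a$, then the set placed there was an arbitrary $z\equiv_{\mathsf A}y$ containing $\lambda(n)$, so (i) holds. Otherwise we are in row 4 and $\nu(n)=\{a\}$. Then $\eta_1\in x$, so (ii) holds. ⊠

### Finitely Many Public Names

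In this subsection $k$ is finite, and each name has one referent in each scene.

**Lemma 11.** *The system $L_0$ with $k$-Line-Up has a sufficient set of public singular scenes with $k$ names.*

*Proof.* Take a nonempty list $\psi_1,\dots,\psi_m$ that includes $T$. Each maximal consistent set contains exactly one $\alpha_u$ and thus has a role. The *line-up of a scene* lists the roles of the referents of names $1,\dots,k$. Let $\mathcal S$ consist of the scenes whose sets contain $\mathit{fit}(\mathbf u)$, where $\mathbf u$ is the line-up of the scene.

If $\mathit{fit}(\mathbf u)\in y$, then for any agent $a$ there is $\rho\in\mathcal S$ with $\rho(a)=y$ and line-up $\mathbf u$. Indeed, let the names refer to distinct agents other than $a$, use the conjuncts $\mathsf E\alpha_{u_n}$ to choose their sets, and pad. All sets of this scene contain $\mathit{fit}(\mathbf u)$, because it is a Boolean combination of $\mathsf A$-formulae. By Line-Up and Truth, every $y$ contains some $\mathit{fit}(\mathbf u)$. So every $y$ occurs in $\mathcal S$.

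Fix $\sigma\in\mathcal S$ with line-up $\mathbf u$, and let $x=\sigma(a)$. Since $\mathit{fit}(\mathbf u)\in x$, there is a profile $X'$ with $\mathbf u\in X'$ and $\mathit{know}(X')\in x$. By Line-Up, there is a profile $X$ with $\mathit{real}(X)\in x$. Consistency of $x$ gives ${\uparrow}X={\uparrow}X'$.

Each minimal member of this family is a component of $X$ and a component of $X'$. Permuting the names leaves $\mathit{know}(X)$ unchanged, and hence changes $\mathit{fit}$ and $\mathit{real}$ only up to provable equivalence. So we may permute the components of $X$ to arrange that
$$\text{each minimal }Y\in{\uparrow}X\text{ satisfies }Y=X_n=X'_n\text{ for some }n.\tag{2}$$

Let $C$ consist of $\sigma$ and all $\rho\in\mathcal S$ such that $\rho(a)\equiv_{\mathsf K}x$ and the line-up of $\rho$ belongs to $X$. The second conjunct of $\mathit{real}(X)$ and the construction above give Definition 8(1).

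By the third conjunct, the roles taken in $C$ by the referent of $n$ form exactly the set $X''_n=X_n\cup\{u_n\}$. Clearly ${\uparrow}X''\subseteq{\uparrow}X$. For $Y$ and $n$ as in (2), we have $u_n\in X'_n=Y$, so $X''_n=Y$. Hence ${\uparrow}X''={\uparrow}X$.

Finally, $\psi_i$ is tautologically equivalent to $\alpha_Y$ for $Y=\{v\in U\mid v(i)=1\}$. By Lemma 6(5) and $\mathit{know}(X)\in x$, we have $\mathsf W\psi_i\in x$ if and only if $Y\in{\uparrow}X$. This holds if and only if $X''_n\subseteq Y$ for some $n$, which is Definition 8(2). ⊠

**Lemma 12.** *If $|T|<k$, then $L_0$ itself has a sufficient set of public singular scenes with $k$ names.*

*Proof.* Write $T^y=\{\varphi\in T\mid\mathsf{EW}\varphi\in y\}$. Let $\mathcal S$ consist of the scenes $\sigma$ for which there is an injection $g:T^{\sigma(0)}\to N$ such that the set of the referent of $g(\varphi)$ contains $\varphi$.

Given $a$, $y$, and any injection $g':T^y\to N$, there is such a scene with $y$ on $a$ and injection $g'$. Let the names refer to distinct agents other than $a$, apply Lemma 6(3), and pad. In particular, every $y$ occurs in $\mathcal S$.

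Fix $\sigma\in\mathcal S$ with injection $g$. Let $x=\sigma(a)$ and $T_x=\{\varphi\in T\mid\mathsf W\varphi\in x\}$. Put $\lambda(g(\varphi))=\varphi$ for $\varphi\in T_x$, and label all other names with $\top$. Then $\sigma\in C_\lambda$.

Take $y\equiv_{\mathsf K}x$ and a name $n$. We have $T_x\subseteq T^y$. Because $|T|<k$, the restriction of $g$ to $T_x$ extends to an injection $g':T^y\to N$ that sends no additional formula to $n$. The scene built from $a$, $y$, and $g'$ lies in $C_\lambda$. Its referent of $n$ may be given any $z\equiv_{\mathsf A}y$ containing $\lambda(n)$. Thus Lemma 8 applies with condition (i). ⊠

### Final Steps

A system is *strongly complete* for a class if every consistent set of formulae is satisfied at a view of a model on a frame from that class.

**Theorem 2.** *The following systems are sound and strongly complete:*

1. *each finite system in Table 1, for the classes $\mathcal C(R,k)$ for which it is listed;*
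2. *$L_0$ with $k$-Line-Up, for public frames with $k<\omega$ names, and also for public singular frames with $k$ names;*
3. *$L_0$, for conceptual covers with $\omega$ names in which every agent is present in every state.*

*Proof.* Soundness follows from Lemmas 1 and 2 and the soundness of $L_0$. Given a consistent formula, let $\Sigma$ be the set of its subformulae and extend the formula to a maximal consistent set. Lemma 7, together with Lemma 9, 10, or 11, shows that the formula is satisfiable in the required class.

To pass to infinite sets, regard models as first-order structures with sorts for agents, states, and names. Definition 4 translates each formula into a first-order formula with a free agent variable and a free state variable. All conditions on frames in the theorem are first-order, once "$\omega$ names" is replaced by "infinitely many names". Compactness gives a model of any consistent set. The Löwenheim-Skolem theorem makes it countable, which restores the exact number of names. ⊠

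**Theorem 3.** *Let $1\le k<\omega$. If a formula has fewer than $k$ distinct subformulae of the form $\mathsf W\varphi$ and is valid in all public singular frames with $k$ names, then it is provable in $L_0$. Some formula with exactly $k$ such subformulae is valid in all public frames with $k$ names and is not provable in $L_0$.*

*Proof.* The first statement follows by applying Lemmas 12 and 7 to the negation of an unprovable formula. For the second, let $\varphi_i=p_i\wedge\bigwedge_{j<i}\neg p_j$ and consider
$$\Big(\bigwedge_{i<k}\mathsf W\varphi_i\wedge\mathsf{KEW}\varphi_k\Big)\to\mathsf W\varphi_k ,$$
where indices start at 1.

Suppose that the antecedent holds at $(a,s)$ in a public frame with $k$ names. The formulae $\varphi_i$ are pairwise contradictory, and sets of referents are nonempty. So $\mathsf W\varphi_1,\dots,\mathsf W\varphi_{k-1}$ are supported by $k-1$ distinct names. In each state $t\sim_as$, all referents of some name satisfy $\varphi_k$, and this can only be the remaining name. Hence that name supports $\mathsf W\varphi_k$ at $(a,s)$.

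To refute the formula, take one state and agents $b_0,\dots,b_k$, where $p_i$ is true of $b_i$ alone. Every agent uses name $i$ for $b_i$, except that $b_0$ uses name $k$ for herself. The formula fails at $b_0$. By soundness, it is not provable in $L_0$. ⊠

**Theorem 4.** *Let $R$ be any set of restrictions from Definition 2, and let $1\le k\le\omega$. If $R$ contains "public" and $2\le k<\omega$, then no calculus of bounded width axiomatizes $\mathcal C(R,k)$. In every other case a finite calculus does.*

*Proof.* In the first case, the class consists of public frames with $k$ names and contains all public, rigid, singular ones. Apply Theorem 1 with $\ell=k$ and with $m-\log_2k$ greater than the bound on the width. The other cases are covered by Theorem 2(1). ⊠

## Conclusion

A finite axiomatization of know-who survives each of the three restrictions on names, and it survives fixing the number of names. Among the classes $\mathcal C(R,k)$, it fails exactly when all agents must share a finite list of at least two names. The original axioms already suffice for infinite conceptual covers, and for $k$ public, not necessarily rigid, names as long as a formula has fewer than $k$ know-who subformulae.

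Three questions remain. Theorem 1 covers rules that are sound in each frame, but not rules that only preserve validity in the class as a whole. We have not given explicit infinite systems for rows 3 and 4 of Table 1. Finally, our lower bound uses unboundedly many nameless agents, so it does not apply to conceptual covers of a fixed finite size.
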